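\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PJ}{\mathrm{PJOIN}}

\title{Learning Through Prediction in Three Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Papadimitriou and Vempala on memorizing patterns by predictive joins. It rests on one invariant and uses no estimate of the height or size of the structure built. The conclusions hold with probability one, and the item representing a pattern stops taking part in joins after three rounds of presentations, in place of $O(\log n+\log m)$. The original statement needs to be made precise in three respects. For each, we show that the theorem is false under the competing reading.
\end{abstract}

\section{Introduction}
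A memory should give each new stimulus a representative, call it up when the stimulus returns, and in due course leave it alone. This is not obviously achievable when all memories are assembled from a shared stock of parts, by local operations and without supervision. Learning one stimulus may produce new parts of another, and these may disturb what was already learned.

Valiant's neuroidal model \cite{V} is a setting in which to study this. A concept is represented by a set of neurons, called an \emph{item}, and the operation JOIN creates an item for the conjunction of two others. Papadimitriou and Vempala \cite{PV,PVcolt} introduced the \emph{predictive join}, or PJOIN, which responds to one of its constituents by searching for the other. Their main theorem \cite[Theorem 2]{PV} concerns an algorithm that forms PJOINs at random while $m$ patterns of $n$ bits are presented. It states that, with high probability, each pattern $x$ acquires its own item $I(x)$, that this item fires whenever $x$ returns, and that after $O(\log n+\log m)$ repetitions the items $I(x)$ enter no further PJOINs. Subsequent work has turned to threshold functions \cite{PPV} and to classification by assemblies \cite{DPV}, and we know of no other proof of the theorem. Our comparisons are with the version in \cite{PV}.

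The main work in \cite{PV} goes into the last assertion. The argument is that each round of presentations freezes one more level of the structure, so that the number of levels must be bounded. For this the paper uses a Chernoff bound on the height of a random tree and a count, level by level, of the items shared by two patterns.

Our contribution is to remove the counting altogether. If $I(x)$ has a parent after three rounds, that parent keeps it from being joined again. If it has none, then all items that respond to $x$ date from the first round. Every pattern had its chance to join them in the second round, and so none will join two of them later. This argument handles all levels at once.

Several ingredients come from \cite{PV}: an item fires when its inputs are present, a presentation merges the available items into one, and a prediction makes its round trip in $2\ell+2$ steps. So does the observation that one round exhausts the joins among input items, which our argument extends. We prove all that we use.

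Section~\ref{sec:model} describes PJOIN, and Section~\ref{sec:learn} contains the theorem and its entire proof. The statement involves three conventions. Two follow the algorithm and proof of \cite{PV}, while the third repairs a step of that proof. Finally, Section~\ref{sec:hyp}, on which the proof does not depend, shows that none of the three can be dropped.

\section{Items and Predictive JOIN}\label{sec:model}
The theorem is about the behavior of items, and their implementation by neurons plays no part in it. There are $n$ \emph{sensors}, and sensor $j$ has two \emph{basis items}, $\mathbf 0_j$ and $\mathbf 1_j$, of \emph{level} zero. Initially there are no other items. Joining two distinct items $A$ and $B$ creates their \emph{parent} $\PJ(A,B)$, whose level is one more than the larger of theirs. An item may acquire many parents, and nothing is ever deleted. The items \emph{below} $C$ are $C$ and its descendants.

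A pattern $x\in\{0,1\}^n$ selects one basis item at each sensor. A \emph{presentation} of $x$ starts with all sensors and items at rest and proceeds in steps. In it, each sensor or item fires at most once and each item predicts at most once. Items that exist at the start of the presentation obey two rules.

\begin{itemize}
\item \textbf{Firing.} One step after a sensor fires, its selected basis item fires. A PJOIN fires one step after the later of its two children.
\item \textbf{Prediction.} One step after a child of an item fires, or a parent of it predicts, the item predicts, unless it has fired by then. One step after a basis item predicts, its sensor fires, unless it has already done so.
\end{itemize}

In \cite{PV} a prediction is a ``downward'' firing of part of the item. We reserve the word \emph{fire} for the upward kind.

\section{Memorizing and Recognizing Patterns}\label{sec:learn}

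\paragraph{The algorithm.}
Each item $A$ has a finite \emph{delay} $D(A)$. We call $A$ \emph{eligible} if, in the current presentation, it fired at least $D(A)$ steps ago, and each parent $C$ of $A$ predicted at least $D(C)$ steps ago and has still not fired. The algorithm of \cite{PV} has parameters $0<p,q\le1$.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
LEARN$(x)$: repeat the following step until no further activity is possible.
\begin{enumerate}
\item Each sensor that has not fired is sampled with probability $p$, and fires if sampled.
\item All firings and predictions that are due take place.
\item Disjoint pairs of eligible items are sampled, with probability $q$, and joined.
\end{enumerate}}}
\end{center}

A new item counts as a parent at once. It fires when its creation ends, four steps later, and it does not predict in that presentation. One may sample pairs, or sample items and then pair them up. We use only that, whatever the history, a step with two or more eligible items produces a join with probability at least $q^2$.

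\paragraph{Three conventions.}
We read the statement in \cite{PV} as follows.
\begin{enumerate}
\item \emph{Presentations run to completion}, as the stopping rule of LEARN provides. In \cite{PV} they are also required to last at least $T=4\log n+(2\log n)/p$ steps. Any such lower bound is allowed here, since it only adds idle steps.
\item \emph{Repetitions are counted in rounds}, as in the proof in \cite{PV}. Rounds are consecutive blocks of presentations, each containing every pattern at least once, in any order and with any multiplicities.
\item \emph{The wait for a parent is that parent's delay.} The definition of eligibility in \cite{PV} asks the parents to be silent for $D$ steps, and the proof there applies it only to items none of whose parents has fired. The definition does not say whose $D$ is meant when delays vary. The proof uses the child's, on the ground that its sibling is of no higher level, which need not be so. We use the parent's, counted from its prediction.
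\end{enumerate}

\begin{theorem}\label{thm:main}
Let $n\ge2$, and let distinct patterns $x_1,\dots,x_m\in\{0,1\}^n$ be presented to LEARN in any order, with any number of repetitions. Assume that every item of level $\ell$ has delay at least $2\ell+2$. Then, with probability one:
\begin{itemize}
\item The first presentation of $x_i$ creates an item $I(x_i)$, the unique item of highest level to fire in it. This item fires in every later presentation of $x_i$, and in no presentation of another pattern.
\item The items $I(x_1),\dots,I(x_m)$ are distinct.
\item After the third round, no $I(x_i)$ takes part in the creation of a PJOIN.
\end{itemize}
\end{theorem}

For the proof, say that an item \emph{matches} $x$ if $x$ selects all the basis items below it. Thus a PJOIN matches $x$ exactly when both its children do. By induction on the level, only items that match $x$ fire in a presentation of $x$, and so every item created in it matches $x$. An \emph{$x$-root} is an item that matches $x$ and currently has no parent that matches $x$. Following matching parents upward, we see that every item that matches $x$ is below an $x$-root.

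\begin{lemma}\label{lem:eligible}
During a presentation of $x$, only $x$-roots are eligible.
\end{lemma}

\begin{proof}
We claim that if an item $C$ of level $\ell$ matches $x$ and predicts at step $t$, then it fires by step $t+2\ell+2$. If $\ell=0$, its sensor has fired by step $t+1$, and the claim follows. If $\ell>0$, each child of $C$ has fired or predicted by step $t+1$. By induction, both have fired by step $t+1+2\ell$, and $C$ fires at most one step later.

Hence a parent $C$ that has not fired $D(C)\ge2\ell+2$ steps after predicting does not match $x$. An eligible item therefore has no parent that matches $x$. It matches $x$ itself, since it has fired.
\end{proof}

The next lemma is the invariant.

\begin{lemma}\label{lem:root}
With probability one, a presentation of $x$ ends. At its end, every item that matches $x$ has fired, and there is exactly one $x$-root.
\end{lemma}

\begin{proof}
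By Lemma~\ref{lem:eligible}, each join replaces two $x$-roots by one. So there are finitely many joins, hence finitely many firings and predictions, and at least one $x$-root remains. With probability one every sensor fires, and then, by induction on the level, so does every item that matches $x$.

The parents of an $x$-root never fire, and they have all predicted by one step after the root fires. Thus every $x$-root becomes eligible, and stays so until it is joined. If two remained forever, every sufficiently late step would produce a join with conditional probability at least $q^2$. As there are only finitely many joins, this event has probability zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With probability one, the conclusion of Lemma~\ref{lem:root} holds for all of the countably many presentations. Fix a pattern $x$, and let $I=I(x)$ be the $x$-root at the end of its first presentation. At that time every item that matches $x$ is below $I$. This includes all items that have fired, and in particular all $n$ basis items selected by $x$. So $I$ matches no other pattern. It was therefore created in this presentation, and it fires in no presentation of another pattern. By Lemma~\ref{lem:root} it fires in every presentation of $x$. This proves the first two assertions.

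For the third, note that $I$ can be joined only during a presentation of $x$, so any parent of $I$ matches $x$. Let $t$ be the end of a presentation of $x$ in the third round. If $I$ has a parent at time $t$, it is never again an $x$-root, and by Lemma~\ref{lem:eligible} it is never joined again.

Otherwise $I$ is the unique $x$-root at time $t$. All items that match $x$ at that time are then below $I$, and so they existed by the end of the first round. We show that no item matching $x$, and in particular no parent of $I$, is created after time $t$. Suppose that $\PJ(A,B)$ is the first, created during a presentation of $y$. Then $A$ and $B$ match $x$ and existed at time $t$, so they existed by the end of the first round. By Lemma~\ref{lem:eligible}, both are $y$-roots just before they are joined. Since parents are never lost, both were already $y$-roots at the end of a presentation of $y$ in the second round. This contradicts Lemma~\ref{lem:root}.
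\end{proof}

\noindent\textbf{Remark 1.}
Disjointness of the sampled pairs was used only to make the number of roots drop. It also drops if the pairs joined in a step form a forest, because a nonempty forest has more vertices than edges. So the theorem holds when items are joined along random stars, a variant proposed without proof in \cite[Section 6]{PV}.

\medskip
\noindent\textbf{Remark 2.}
Recognition need not wait for the end of a presentation. As computed in \cite{PV}, all sensors fire within $\lceil(2\ln n)/p\rceil$ steps, except with probability at most $ne^{-2\ln n}=1/n$. If $I(x)$ already exists and has level $h$, it fires within $h+1$ further steps.

\section{Some Remarks on the Hypotheses}\label{sec:hyp}
We now show that the statement in \cite{PV}, even with its logarithmic bound and its allowance for a small probability of failure, is false if any of the three conventions is dropped. Throughout, $n=2^k$ with $k$ a large multiple of four, and $x$ and $y$ are patterns that differ in one bit. When $q=1$, all eligible items but at most one are paired off in every step.

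If the structure is a complete binary tree for $x$, then the $y$-roots are the basis item selected by $y$ alone, together with the siblings $R_0,\dots,R_{k-1}$ along the path from the changed bit to the top. Each $R_\ell$ has level $\ell$ and matches both patterns.

\subsection*{Cutting presentations short}
An item with $n$ basis items below it has level at least $k$. In the very first presentation, an item of level $\ell+1$ is created at least $2\ell+2$ steps after its child of level $\ell$ fires. Creating $I(x)$ thus takes at least $\sum_{\ell<k}(2\ell+2)=k(k+1)$ steps, which exceeds $T$ for fixed $p$ and large $n$. Nor can unboundedly many later presentations be cut off at $T$ steps when $p<1$, since in one of them, almost surely, no sensor is sampled.

\subsection*{Counting repetitions without rounds}
Take $p=q=1$ and $D=2\ell+2$. For any $K\ge1$, present $x$ $K$ times, then $y$ $K$ times, and then $x$ again. The first $K$ presentations leave a complete binary tree. In the first presentation of $y$, all the $R_\ell$ become eligible within $O(k)$ steps, so at least $k-1$ of them are joined in that time. If no new item matched $x$, each join would involve the one $y$-root that does not match $x$. The joins would then form a chain, and $k-1$ of them would take $\Omega(k^2)$ steps. So some new item matches $x$. By Lemma~\ref{lem:root}, the last presentation joins $I(x)$, although both patterns have already been presented $K$ times.

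\subsection*{Waiting only for the child's delay}
Suppose that $A$ is eligible once $D(A)$ steps have passed since it fired, provided that no parent has fired or is being created. The first two assertions survive: once all old matching items have fired, only roots are eligible, and the proof of Lemma~\ref{lem:root} applies from then on. The third assertion fails. Take $p=0.999$, $q=1$, $H=k^2$, and the following delays, all at least $2\ell+2$:
\[
\begin{array}{c|ccccccc}
\text{level }\ell&0&1&2,\dots,k-3&k-2&k-1&k&>k\\ \hline
D&2H&3k/2&10\ell H&3H&H&4H&H+2\ell
\end{array}
\]
Present $x$ and $y$ alternately. Call a presentation \emph{quick} if all sensors fire by step $k/4$. This fails with probability at most $n\cdot1000^{-k/4}\le1/n$, so with high probability the first $\sqrt n$ presentations are quick. Assume that they are.

The first presentation builds a complete binary tree, because the items of each level become eligible within a window of $k/4$ steps, shorter than any delay. In the second, the delays force the order of the joins. Up to $O(k)$ steps, $P=\PJ(R_1,R_{k-1})$ is created at time $H$, the join $R'$ of the two roots of level zero at $2H$, $Q=\PJ(R',R_{k-2})$ at $3H$, and $\PJ(P,Q)$ at $5H$. Then $R_2,\dots,R_{k-3}$ are attached on top one at a time, giving $I(y)$. Of these new items only $P$ matches $x$, and the third presentation joins it with $I(x)$.

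All levels are now less than $2k$. By the claim in the proof of Lemma~\ref{lem:eligible}, a matching parent of level $\ell$ fires within $2\ell+3$ steps of its child. So, apart from the root, the only items that can become eligible are $R_1$ and $R'$, in a presentation of $y$ and before $I(y)$ fires. The next join can therefore only be $\PJ(R_1,R')$. It does not occur in a quick presentation, where $P$ and $Q$ fire by step $5k/4+1$.

It does occur if the four sensors of $R_1$ and $R'$ are sampled at step one and no others are sampled in the first $2k$ steps. In that period, no other sensor can fire until a prediction has descended from $P$ or $Q$ through at least $k-2$ levels, and the answer needs at least $k-2$ more steps to return. Hence $R_1$ and $R'$ are both eligible at step $3+3k/2$. This sampling event has a fixed positive probability in each presentation of $y$, so the join almost surely happens eventually. The new item is then joined with $I(y)$. Thus, with high probability, $I(y)$ is joined after $\sqrt n/2$ rounds, although $m=2$.

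\section{Conclusion and Open Problems}
All three assertions of the theorem follow from the facts that only roots are joined and that each presentation leaves a single root. We close with questions that this argument does not answer.

\begin{itemize}
\item \textbf{The whole structure.} In the course of their proof, Papadimitriou and Vempala assert more than their theorem states: that all levels are $O(\log n+\log m)$, and that no PJOIN of any kind is created after that many rounds. We neither use nor prove these assertions. Do they hold for arbitrary sets of patterns? A bound on the level of $I(x)$ would make the recognition time in Remark~2 explicit.
\item \textbf{Shorter waits.} Our last example uses the freedom in the hypothesis $D\ge2\ell+2$. Does the third assertion hold, with logarithmically many rounds, when $p$ and $q$ are fixed and an item of level $\ell$ waits for exactly its own $2\ell+2$ steps?
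\end{itemize}

\end{document}
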